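# Among Continuous LS-Type Formulas, Only Dai–Yuan Is Globally Convergent on Nonsmooth Functions under the Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LS, HS, CD and Dai–Yuan (DY) conjugate gradient formulas, and many of their modifications and hybrids, belong to one class of continuous scale-invariant formulas. We determine which members of this class remain globally convergent under the Wolfe line search when the objective is nonsmooth and gradients are replaced by subgradients. Exactly one does. For every locally Lipschitz function with a bounded level set, each infinite run of the DY method has a Clarke stationary cluster point, without restarts or smoothing. If the function is also convex, the values converge to the minimum at a dimension-free polynomial rate. Every other formula in the class has a run that converges to a nonoptimal point of a uniformly convex function of four variables, infinitely differentiable except at that point. For the LS method and the modified LS method of Liu and Du, this happens even with exact line searches.

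## 1. Introduction

Consider the unconstrained optimization problem

$$\min_{x\in R^n} f(x). \tag{1.1}$$

A conjugate gradient method for (1.1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2), \tag{1.2}$$

where $\alpha_k$ is a step length and, for smooth $f$, $g_k=\nabla f(x_k)$. Liu and Storey [1] and Dai and Yuan [2] chose, respectively,

$$\beta_k^{\rm LS}=\frac{g_k^T(g_k-g_{k-1})}{-g_{k-1}^Td_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}. \tag{1.3}$$

The first formula has often been modified to secure convergence. After the LS1 method [3] and the LS2 method [4], Liu and Du [5] introduced the MLS method,

$$\beta_k^{\rm MLS}=\max\left\{0,\ \frac{\|g_k\|^2-|g_k^Tg_{k-1}|-\nu g_k^T(x_k-x_{k-1})}{u|g_k^Td_{k-1}|-g_{k-1}^Td_{k-1}}\right\},\qquad u\ge1,\ \nu\ge0. \tag{1.4}$$

They established its convergence under the strong Wolfe line search, first for uniformly convex functions and then for general ones. Their proofs bound the denominator of (1.4) below by the DY denominator. They control the numerator through the Lipschitz continuity of $\nabla f$, as in the theory of Gilbert and Nocedal [6]. Many formulas converge under this hypothesis, so it does little to distinguish among them. We ask which numerators and denominators still work when $f$ is not differentiable.

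The corresponding question for quasi-Newton methods has attracted much attention. Lewis and Overton [7] observed that BFGS with a Wolfe line search usually succeeds on nonsmooth functions, and they posed its convergence to Clarke stationary points as a challenge. Asl and Overton showed that the gradient method [8] and scaled memoryless BFGS [9] can fail on convex functions; see also [10]. Xie [11] recently gave convex examples on which BFGS itself fails.

Convergence results for nonsmooth conjugate gradient methods have relied on changing the problem or the iteration. One approach minimizes the Moreau–Yosida regularization [12]. The conjugate subgradient methods of Wolfe [13] and Lemaréchal [14] use shortest vectors in convex hulls, together with resets. The closest positive result known to us is that of Bethke, Griewank and Walther [15]: on semismooth functions, a variant of Wolfe's method can converge only to a Clarke stationary point.

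In this paper we answer the question for the continuous LS-type formulas defined in Section 2. Section 3 treats the unmodified DY formula on locally Lipschitz functions with a bounded level set. Every infinite run with Wolfe steps has at least one Clarke stationary cluster point, and for convex functions we obtain a rate. Section 4 shows that any departure from the DY formula within the class permits failure on a uniformly convex function with a single point of nondifferentiability. It also shows that (1.4) can fail in this way for all $u$ and $\nu$.

## 2. The LS-Type Methods and the Descent Property

Let $f:R^n\to R$ be locally Lipschitz, and let $\partial f$ be its Clarke subdifferential. We use the following facts from [16, Chapter 2]. The sets $\partial f(x)$ are nonempty, compact and convex. The map $\partial f$ is locally bounded and upper semicontinuous, and

$$\max_{g\in\partial f(x)}g^Td\ \ge\ \limsup_{a\downarrow0}\frac{f(x+ad)-f(x)}{a}. \tag{2.1}$$

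If $f$ is convex, $\partial f$ is the usual subdifferential. If $f$ is $C^1$ near $x$, then $\partial f(x)=\{\nabla f(x)\}$. A point $x$ is *Clarke stationary* if $0\in\partial f(x)$. We call $f$ *uniformly convex* if $f-a\|\cdot\|^2$ is convex for some $a>0$.

Fix $0<\delta<\sigma<1$ throughout, and put

$$r_k=\frac{\|g_k\|}{\|g_{k-1}\|},\qquad c_k=\frac{g_k^Tg_{k-1}}{\|g_k\|\,\|g_{k-1}\|},\qquad t_k=\frac{g_k^Td_{k-1}}{-g_{k-1}^Td_{k-1}}.$$

**Definition 2.1.** An *LS-type formula* is a rule

$$\beta_k=\theta(r_k,c_k,t_k)\,\frac{\|g_k\|^2}{-g_{k-1}^Td_{k-1}}, \tag{2.2}$$

where $\theta$ is continuous on $\Omega=(0,\infty)\times[-1,1]\times[-\sigma,\infty)$ and $\theta(r,0,0)=1$ for all $r>0$.

The last condition makes the method reduce to the linear conjugate gradient method on strictly convex quadratics with exact line searches. Table 1 lists some examples. The class is closed under maxima, minima, convex combinations and truncation at zero.

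**Table 1:** Some LS-type formulas.

| Formula | $\theta(r,c,t)$ |
|---|---|
| LS | $1-c/r$ |
| Conjugate descent (CD) | $1$ |
| Hestenes–Stiefel (HS) | $(1-c/r)/(1+t)$ |
| DY | $1/(1+t)$ |
| LS1, and MLS with $\nu=0$ | $\max\{0,1-\lvert c\rvert/r\}/(1+u\lvert t\rvert)$ |

**LS-Type Method**

*Step 1.* Choose $x_1\in R^n$ and $g_1\in\partial f(x_1)$. Put $d_1=-g_1$ and $k=1$.

*Step 2.* If $g_k^Td_k\ge0$, stop. Otherwise find $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_{k+1})$, where $x_{k+1}=x_k+\alpha_kd_k$, that satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.3}$$

*Step 3.* If $g_{k+1}=0$, stop. Otherwise form $d_{k+1}$ from (1.2) and (2.2), increase $k$ by one, and return to Step 2.

A *run* is any sequence produced in this way. The second condition in (2.3) says that $t_{k+1}\ge-\sigma$, while the strong Wolfe line search requires $|t_{k+1}|\le\sigma$. A zero step is possible only when $\partial f(x_k)$ has more than one element, so for smooth $f$ this is the usual method.

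When $g_k^Td_k<0$, write

$$p_k=\frac{d_k}{-g_k^Td_k},\qquad \tau_k=-\alpha_kg_k^Td_k.$$

Then

$$g_k^Tp_k=-1,\qquad t_{k+1}=g_{k+1}^Tp_k,\qquad x_{k+1}=x_k+\tau_kp_k, \tag{2.4}$$

and the first condition in (2.3) becomes

$$f(x_k)-f(x_{k+1})\ge\delta\tau_k. \tag{2.5}$$

Let $\theta_k=\theta(r_k,c_k,t_k)$. Since $d_k=-g_k+\theta_k\|g_k\|^2p_{k-1}$, we have $-g_k^Td_k=(1-\theta_kt_k)\|g_k\|^2$. Hence, whenever $1-\theta_kt_k>0$,

$$p_k=m_kp_{k-1}-\frac{1+m_kt_k}{\|g_k\|^2}\,g_k,\qquad m_k=\frac{\theta_k}{1-\theta_kt_k}. \tag{2.6}$$

The multiplier $m_k$ equals $1$ exactly when $\beta_k=\beta_k^{\rm DY}$.

**Theorem 2.2.** *Let $f$ be locally Lipschitz and bounded below. If $g_k^Td_k<0$, then (2.3) can be satisfied. For the DY formula, $g_k^Td_k<0$ whenever $g_k\ne0$, so the DY method stops only at a Clarke stationary point.*

*Proof.* The function $\alpha\mapsto f(x_k+\alpha d_k)-\delta\alpha g_k^Td_k$ tends to $+\infty$, so it has a minimizer $\alpha_k$ on $[0,\infty)$. Comparison with $\alpha=0$ gives the first condition in (2.3). Comparison with $\alpha>\alpha_k$, together with (2.1), gives $g_{k+1}\in\partial f(x_{k+1})$ such that $g_{k+1}^Td_k\ge\delta g_k^Td_k>\sigma g_k^Td_k$. Finally, for the DY formula $1-\theta_kt_k=1/(1+t_k)>0$. □

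## 3. The Global Convergence Properties of the DY Method

This section uses the following assumption.

**Assumption H.** The function $f:R^n\to R$ is locally Lipschitz, and $L=\{x: f(x)\le f(x_1)\}$ is bounded.

Then $L$ is compact and $f$ attains its minimum. Let $D$ be the diameter of $L$, and let $G$ bound the norms of all subgradients at points of $L$. For an infinite run of the DY method, put $p_0=0$, $t_1=0$, $W_0=0$, and

$$w_k=\frac{1+t_k}{\|g_k\|^2},\qquad W_k=\sum_{j=1}^kw_j.$$

The norm identity behind the next lemma is due to Dai and Yuan [2].

**Lemma 3.1.** *Under Assumption H, every infinite run of the DY method satisfies*

$$p_k=-\sum_{j=1}^kw_jg_j,\qquad \|p_k\|^2\le(1+\sigma)W_k,\qquad w_k\ge\frac{1-\sigma}{G^2},\qquad\sum_{k\ge1}\tau_k<\infty. \tag{3.1}$$

*Proof.* By (2.6) and $d_1=-g_1$, we have $p_k=p_{k-1}-w_kg_k$ for all $k\ge1$. Therefore

$$\|p_k\|^2-\|p_{k-1}\|^2=-2w_kt_k+w_k(1+t_k)=w_k(1-t_k).$$

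Both inequalities now follow from $t_k\ge-\sigma$. Summing (2.5) gives the last assertion. □

We begin with convex functions. The proof sums weighted subgradient inequalities, as in dual averaging [17], and uses (2.5) to control the movement of the iterates.

**Theorem 3.2.** *Suppose that Assumption H holds and $f$ is convex. Put $\gamma=\delta/(1+\sigma)\in(0,1/2)$. Then every infinite run of the DY method satisfies*

$$f(x_k)-\min f\le\frac{\sqrt2\,GD}{1-2\gamma}\,\big((1-\sigma)k\big)^{-\gamma},\qquad k\ge1. \tag{3.2}$$

*Proof.* Let $x^*$ be a minimizer and $e_k=f(x_k)-f(x^*)$. For $W\in(W_{k-1},W_k]$ define

$$\Phi(W)=\sum_{j<k}w_je_j+(W-W_{k-1})e_k,\qquad p(W)=p_{k-1}-(W-W_{k-1})g_k.$$

By Lemma 3.1 and the convexity of $\|\cdot\|^2$, we have $\|p(W)\|^2\le2W$. The inequalities $e_j\le g_j^T(x_j-x^*)$ and summation by parts give

$$\Phi(W)\le\sum_{j<k}p_j^T(x_{j+1}-x_j)-p(W)^T(x_k-x^*)\le\sum_{j<k}\tau_j\|p_j\|^2+D\sqrt{2W}.$$

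From (2.5) and (3.1),

$$\gamma\sum_{j<k}\tau_j\|p_j\|^2\le\sum_{j<k}W_j(e_j-e_{j+1})=\Phi(W)-We_k.$$

The function $\Phi$ is continuous, and $\Phi'=e_k$ on $(W_{k-1},W_k)$. Thus, except at the points $W_k$,

$$W\Phi'\le(1-\gamma)\Phi+\gamma D\sqrt{2W},\qquad\text{that is,}\qquad (W^{\gamma-1}\Phi)'\le\sqrt2\,\gamma D\,W^{\gamma-3/2}.$$

We integrate from $G^{-2}$ to $W_k$, noting that $G^{-2}\le W_1$. Since $e_k$ is nonincreasing, $\Phi(W)/W\le e_1\le GD$ and $e_k\le\Phi(W_k)/W_k$. It follows that

$$W_k^{\gamma}e_k\le DG^{1-2\gamma}\left(1+\frac{2\sqrt2\,\gamma}{1-2\gamma}\right)\le\frac{\sqrt2\,DG^{1-2\gamma}}{1-2\gamma}.$$

As $G^2W_k\ge(1-\sigma)k$, this proves (3.2). □

When $\delta$ and $\sigma$ approach $1$, the exponent $\gamma$ approaches $1/2$, the exponent of the subgradient method, although the constant grows.

We turn to general functions. The usual proofs rest on the Zoutendijk condition, which requires a Lipschitz gradient. Instead, we divide the run into blocks on which the subgradients have a small weighted average, and show that the iterates barely move on some of these blocks.

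**Theorem 3.3.** *Suppose that Assumption H holds, and consider an infinite run of the DY method. For every $\varepsilon>0$ there are arbitrarily large indices $a\le b$ such that*

$$\max_{a\le j\le b}\|x_j-x_a\|\le\varepsilon,\qquad \operatorname{dist}\big(0,\operatorname{conv}\{g_a,\dots,g_b\}\big)\le\varepsilon. \tag{3.3}$$

*Consequently, $\{x_k\}$ has a Clarke stationary cluster point $\bar x$, and $f(x_k)\to f(\bar x)$.*

*Proof.* Put $T_k=\sqrt{2W_k}$. By Lemma 3.1, $T_k$ increases to $+\infty$ and $\|p_k\|\le T_k$. For $k<l$,

$$\left\|\frac{\sum_{j=k+1}^lw_jg_j}{\sum_{j=k+1}^lw_j}\right\|=\frac{\|p_k-p_l\|}{W_l-W_k}\le\frac{2(T_k+T_l)}{T_l^2-T_k^2}=\frac2{T_l-T_k}. \tag{3.4}$$

If $\|g_k\|\le\varepsilon$ infinitely often, then (3.3) holds with $a=b$. Otherwise, there is $k_0$ such that $\|g_k\|>\varepsilon$ for all $k>k_0$. Applying (3.4) to consecutive indices gives $T_k-T_{k-1}<2/\varepsilon$ for $k>k_0$.

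For $i\ge1$, let $k_i$ be the first index with $T_{k_i}\ge T_{k_{i-1}}+2/\varepsilon$. Then $T_{k_i}\le T_{k_0}+4i/\varepsilon$. By (3.4), each block $k_{i-1}<j\le k_i$ satisfies the second inequality in (3.3). The length of the path over this block is

$$\ell_i=\sum_{k_{i-1}<j\le k_i}\tau_j\|p_j\|\le\Big(T_{k_0}+\frac{4i}\varepsilon\Big)\sum_{k_{i-1}<j\le k_i}\tau_j.$$

Since $\sum\tau_j<\infty$, we obtain $\sum_i\ell_i/i<\infty$. Hence $\ell_i\le\varepsilon$ for infinitely many $i$, which proves (3.3).

Now take blocks satisfying (3.3) with $\varepsilon\to0$ and $a\to\infty$. Along a subsequence they shrink to a point $\bar x\in L$. Given $\eta>0$, upper semicontinuity places all subgradients of the late blocks in the closed $\eta$-neighborhood of $\partial f(\bar x)$. This neighborhood is closed and convex, so by (3.3) it contains $0$. Since $\eta$ is arbitrary, $0\in\partial f(\bar x)$. The values $f(x_k)$ are monotone and therefore converge to $f(\bar x)$. □

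**Remark 3.4.** The proof of Theorem 3.3 also applies if $g_k\in\partial f(y_k)$ with $\|y_k-x_k\|\to0$. For convex $f$ this gives a finite line search that needs only one arbitrary subgradient. By doubling and bisection, find $0\le\alpha<\alpha'$ with $(\alpha'-\alpha)\|d_k\|\le1/k$ such that the first condition in (2.3) holds at $\alpha$ and fails at $\alpha'$. By convexity, every $g\in\partial f(x_k+\alpha'd_k)$ satisfies $g^Td_k>\delta g_k^Td_k$. One may therefore take $\alpha_k=\alpha$ and $g_{k+1}=g$.

## 4. The Nonconvergence of the Other Methods

Wolfe [13] showed that steepest descent can converge to a nonoptimal kink of a convex function. We now produce this behavior for every LS-type formula other than DY. As in the smooth nonconvex examples of Powell [18] and Diao [19], we prescribe the run first and fit a function to it afterwards. Here the function must also be convex.

Call $(r,c,t)\in\Omega$ a *defect* of $\theta$ if, at this point,

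$$|c|<1,\qquad\theta>0,\qquad1-\theta t>0,\qquad(1+t)\theta\ne1. \tag{4.1}$$

**Lemma 4.1.** *Every LS-type formula other than DY has a defect.*

*Proof.* By continuity, $(1+t)\theta\neq1$ at some point with $|c|<1$. On the segment from $(1,0,0)$ to that point, take the last point at which $(1+t)\theta=1$. There $\theta=1-\theta t=1/(1+t)>0$. A point slightly farther along the segment satisfies (4.1). □

Fix a defect $(r,c,t)$ and put

$$m=\frac{\theta(r,c,t)}{1-t\,\theta(r,c,t)},\qquad w=\frac{1+mt}{r^2}.$$

Then $m>0$, $m\ne1$ and $1+mt=1/(1-\theta t)>0$.

The run will be divided into stages $j=1,2,\dots$ of three iterations each. The data $(\hat r_j,\hat c_j,\hat t_j,\hat m_j,\hat w_j)$ of stage $j$ equal $(r,c,t,m,w)$ if the stage is *defective*, and $(1,0,0,1,1)$ if it is *neutral*.

We first choose the directions $P_j$ with which the stages end. They lie in the plane $E=R^2$. When $P_{j-1}$ and $P_j$ are linearly independent, define $h_j(s)\in E$ and the set $H_j$ by

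$$h_j(s)^TP_{j-1}=s,\qquad h_j(s)^TP_j=-1,\qquad H_j=\{h_j(0),h_j(\hat t_j)\}. \tag{4.2}$$

**Lemma 4.2.** *For every $\eta>0$, one can choose the kinds of the stages, with stage 1 neutral, and vectors $P_0,P_1,\ldots\in E$, with consecutive ones linearly independent, such that:*

(a) *$P_j^TP_{j-1}=\hat m_j\|P_{j-1}\|^2-\hat w_j\hat t_j$ for $j\ge1$;*

(b) *$\|h\|\le\eta$ for all $h\in\bigcup_{j\ge1}H_j$;*

(c) *$\inf\{h^TP_i: h\in H_j,\ j>i\}>-1$ for each $i\ge0$;*

(d) *some $v\in E$ satisfies $h^Tv\le-1$ for all $h\in\bigcup_{j\ge1}H_j$.*

*Proof.* There are two cases.

(i) *Suppose that $m<1$.* Let the odd stages be neutral and the even stages defective. For a large number $R$ and $i\ge0$, put

$$R_i=R-m^i,\qquad Y_i=\sqrt{\frac{(1-m)RR_i+wt}{m}},\qquad P_{2i}=(R_i,0),\qquad P_{2i+1}=(R_i,Y_i).$$

The sequences $R_i$ and $Y_i$ are positive, bounded and strictly increasing. As $R\to\infty$, we have $R_i/R\to1$ and $Y_i/R\to\sqrt{(1-m)/m}$, uniformly in $i$.

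Property (a) is clear for odd stages. For even stages, the relation $R_{i+1}=mR_i+(1-m)R$ gives

$$P_{2i+2}^TP_{2i+1}=R_{i+1}R_i=m(R_i^2+Y_i^2)-wt.$$

Solving (4.2), we find

$$h_{2i+1}(0)=\Big(0,-\frac1{Y_i}\Big),\qquad h_{2i+2}(s)=\Big(-\frac1{R_{i+1}},\ \frac{s+R_i/R_{i+1}}{Y_i}\Big).$$

These vectors are $O(1/R)$ uniformly in $i$, which gives (b).

For (c), the products whose indices have the same parity satisfy

$$h_{2i+2}(s)^TP_{2l}=-\frac{R_l}{R_{i+1}}\ge-\frac{R_l}{R_{l+1}}>-1\qquad(i\ge l),$$

$$h_{2i+1}(0)^TP_{2l+1}=-\frac{Y_l}{Y_i}\ge-\frac{Y_l}{Y_{l+1}}>-1\qquad(i>l).$$

The remaining products are $h_{2i+1}(0)^TP_{2l}=0$ and $h_{2i+2}(s)^TP_{2l+1}$. The latter tends to $s\ge-\sigma$ as $R\to\infty$, uniformly in $i$ and $l$. Thus (c) holds for large $R$.

With $R$ fixed and $K$ large, the products of all the vectors $h$ with $(K,1)$ are bounded above by a negative constant. A multiple of $(K,1)$ gives (d).

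(ii) *Suppose that $m>1$.* Let every stage after the first be defective, and let $J$ be the counterclockwise rotation through $\pi/2$. For a large number $Y$, put $P_0=(Y^2,0)$. Writing $R_j=\|P_j\|$ and $z_j=P_j/R_j$, define

$$P_j=\mu_jP_{j-1}+YJz_{j-1},\qquad \mu_j=\hat m_j-\frac{\hat w_j\hat t_j}{R_{j-1}^2}.$$

Then (a) holds and $\mu_1=1$. By induction, $R_j$ is increasing and $\mu_j=m+O(Y^{-4})\ge(1+m)/2$ for $j\ge2$. Hence $R_j$ grows geometrically. The vectors $z_j$ turn counterclockwise through a total angle of at most $\sum_{j\ge1}Y/R_{j-1}=O(1/Y)$. Moreover,

$$h_j(s)=\frac{s}{R_{j-1}}z_{j-1}-\frac{1+s\mu_j}{Y}Jz_{j-1}.$$

Since $1+mt>0$, the numbers $1+s\mu_j$ with $s\in\{0,\hat t_j\}$ lie between two positive constants for all large $Y$. This gives (b).

For $i<j$ we have $(Jz_{j-1})^TP_i\le0$ and $0\le z_{j-1}^TP_i\le R_{j-1}$. Thus $h_j(s)^TP_i\ge\min\{s,0\}\ge-\sigma$, which gives (c).

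Finally, the second coordinate of $h_j(s)$ is $-(1+s\mu_j)/Y+O(Y^{-2})$, uniformly in $j$. A multiple of $(0,1)$ therefore gives (d). □

Next we add two dimensions and find gradients from which the formula generates these directions. Write $R^4=E\oplus E^\perp$, $I_0=\{1\}$, and $I_j=\{3j-1,3j,3j+1\}$ for $j\ge1$.

**Lemma 4.3.** *There is a bounded sequence of nonzero vectors $g_k\in R^4$ for which the directions defined by (1.2) and (2.2) satisfy $g_k^Td_k<0$, $t_k\in\{0,t\}$ and $p_{3j+1}=P_j$. Moreover, for each $j\ge0$ and $k,l\in I_j$,*

$$g_k^Tp_l=-1\quad\text{if }k\le l,\qquad g_k^Tp_l=0\quad\text{if }k>l, \tag{4.3}$$

*and*

$$\inf_{l>3j+1}g_l^TP_j>-1\quad(j\ge0),\qquad g_k^Tv\le-1\quad(k\ge2). \tag{4.4}$$

*Proof.* Apply Lemma 4.2 with a small $\eta$, and put $A_0=-P_0/\|P_0\|^2$. For $j=1,2,\dots$, choose $B_j$ and then $A_j$ whose projections on $E$ are $h_j(\hat t_j)$ and $h_j(0)$, respectively, and which satisfy

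$$\|B_j\|=\hat r_j,\qquad B_j^TA_{j-1}=\hat r_j\hat c_j,\qquad\|A_j\|=1,\qquad A_j^TB_j=0. \tag{4.5}$$

The condition $B_1^TA_0=0$ holds automatically, since $h_1(0)^TP_0=0$. In every other case, (4.5) prescribes the length of the new component in $E^\perp$ and the cosine of its angle with the preceding component. By (b), this cosine is $\hat c_j+O(\eta^2)$ or $O(\eta^2)$. Since $|c|<1$ and $\dim E^\perp=2$, one sufficiently small $\eta$ makes all the choices possible.

Put

$$V_j=P_j-\hat m_jP_{j-1}+\hat w_jB_j+A_j.$$

From (a), (4.2) and (4.5),

$$V_j^TP_{j-1}=0,\qquad V_j^TB_j=-1-\hat m_j\hat t_j+\hat w_j\hat r_j^2=0,\qquad V_j^TA_j=0.$$

Since $h_j(0)^T(P_j-\hat m_jP_{j-1})=-1$, we also have $\|V_j\|\ge1/\eta-\hat w_j\hat r_j-1\ge1$ for small $\eta$. Define $S_j=-V_j/\|V_j\|^2$ and

$$g_1=A_0,\qquad g_{3j-1}=B_j,\qquad g_{3j}=S_j,\qquad g_{3j+1}=A_j.$$

This sequence is bounded, and $p_1=P_0$.

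Assume that $p_{3j-2}=P_{j-1}$. At $k=3j-1$, the triple $(r_k,c_k,t_k)$ is $(\hat r_j,\hat c_j,\hat t_j)$ if $j\ge2$, and $(\|P_0\|,0,0)$ if $j=1$. In both cases (2.6) gives

$$p_{3j-1}=\hat m_jP_{j-1}-\hat w_jB_j.$$

The vector $S_j$ is orthogonal to $B_j$ and to $p_{3j-1}$. Hence $c_{3j}=t_{3j}=0$ and $\theta_{3j}=1$, so that

$$p_{3j}=p_{3j-1}+V_j=P_j+A_j.$$

Similarly, $A_j$ is orthogonal to $S_j$ and to $p_{3j}$, so $p_{3j+1}=p_{3j}-A_j=P_j$. At all three indices $1-\theta_kt_k>0$, and hence $g_k^Td_k<0$. This completes the induction.

The relations (4.3) follow from these formulas and the mutual orthogonality of $B_j,S_j,A_j$. In particular $S_j^TP_j=-1$. Since also $S_j^TP_{j-1}=0$, the projection of $S_j$ on $E$ is $h_j(0)$. Thus all three gradients of stage $j$ project into $H_j$, and (4.4) follows from (c) and (d). □

**Theorem 4.4.** *Let an LS-type formula have a defect $(r,c,t)$. Then there are a uniformly convex function $f:R^4\to R$, of class $C^\infty$ on $R^4\setminus\{0\}$, and an infinite run with $x_k\ne0$, $\alpha_k>0$ and $t_k\in\{0,t\}$, such that*

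$$x_k\to0,\qquad f(0)>\min f,\qquad\inf_k\|\nabla f(x_k)\|>0. \tag{4.6}$$

*If $t=0$, every step is the exact minimizer along its search line.*

*Proof.* Take $g_k$ and $p_k$ from Lemma 4.3. The proof has three parts.

(i) *The iterates and the values.* By (4.4), there are numbers $\kappa_j\in(0,1-\delta)$ such that

$$g_l^TP_j\ge-1+2\kappa_j\qquad(l>3j+1). \tag{4.7}$$

Given $\lambda_j\in(0,1)$, put $\tau_{3j+1}=\lambda_j$, and put $\tau_k=\lambda_j^2$ for the other indices $k\in I_j$. Let $\Delta_k=(1-\kappa_j)\tau_k$ for $k\in I_j$, and define

$$x_k=-\sum_{l\ge k}\tau_lp_l,\qquad f_k=\sum_{l\ge k}\Delta_l>0.$$

Let $\varepsilon_j=\varepsilon\kappa_j$, where $\varepsilon\in(0,1)$ will be fixed below. Choose $\lambda_0,\lambda_1,\dots$ successively, decreasing so fast that both series converge absolutely and, for all $k\in I_j$ and $l>3j+1$,

$$\lambda_j\|p_k\|^2\le\varepsilon_j,\qquad\max\big\{\|x_k+\lambda_jP_j\|,\ |f_k-(1-\kappa_j)\lambda_j|,\ \|x_l\|,\ f_l\big\}\le\varepsilon_j\lambda_j. \tag{4.8}$$

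This is possible because each quantity in the maximum involves only terms of order $\lambda_j^2$ and terms from later stages. Then $x_k\to0$, $f_k\to0$, $x_{k+1}=x_k+\tau_kp_k$ and $f_k-f_{k+1}>\delta\tau_k$.

(ii) *A convex interpolant.* Put

$$q_k(x)=f_k+g_k^T(x-x_k)+\tfrac12\|x-x_k\|^2,\qquad F=\sup_kq_k.$$

The sequences $f_k$, $g_k$ and $x_k$ are bounded. Hence $F$ is finite and convex, and the $q_k$ are uniformly Lipschitz on bounded sets. In the following estimates, the constants in $O(\cdot)$ depend only on $\sup_k\|g_k\|$.

Let $k\in I_j$ and $l>3j+1$. By (4.3), (4.7) and (4.8),

$$q_k(x_l)=-\kappa_j\lambda_j+O(\varepsilon_j\lambda_j),\qquad q_l(x_k)-f_k\le-\kappa_j\lambda_j+O(\varepsilon_j\lambda_j). \tag{4.9}$$

The first estimate also holds with $x_l$ replaced by $0$.

If instead $k<l$ both belong to $I_j$, then $x_l-x_k=\lambda_j^2(p_k+\dots+p_{l-1})$. In this case (4.3) and (4.8) give

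$$\begin{aligned}q_k(x_l)-f_l&=-\kappa_j(l-k)\lambda_j^2+O(\varepsilon_j\lambda_j^2),\\ q_l(x_k)-f_k&=-(1-\kappa_j)(l-k)\lambda_j^2+O(\varepsilon_j\lambda_j^2).\end{aligned} \tag{4.10}$$

Fix $\varepsilon$ so small that each error term in (4.9) and (4.10) is at most half the size of its leading term. Then

$$q_k(0)<0,\qquad\sup_{l\ne k}q_l(x_k)<f_k=q_k(x_k)\qquad(k\ge1).$$

Therefore $x_k\ne0$, $F=q_k$ in a neighborhood of $x_k$, and $F(0)=\lim f_k=0$.

By (4.4), $\nabla q_k(0)^Tv=(g_k-x_k)^Tv\le-1/2$ for all but finitely many $k$. Since every $q_k(0)$ is negative and $\nabla^2q_k=I$, it follows that

$$F(av)\le-a/4\qquad\text{for all small }a>0. \tag{4.11}$$

(iii) *Smoothing away from the origin.* The set $Z=\{0,x_1,x_2,\dots\}$ is closed. Let $C=1+\sup_k(\|g_k\|+\|x_k\|)$. Choose a $C^\infty$ function $\chi:R^4\to[0,1]$ that vanishes exactly on $Z$ and satisfies

$$\|\nabla\chi(x)\|\le\tfrac1{10},\qquad(C+\|x\|)\,\|\nabla^2\chi(x)\|\le\tfrac14.$$

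A countable sum of bump functions with sufficiently small positive coefficients has these properties. Let $\varphi$ be a smooth probability density supported in the unit ball, and put

$$f(x)=\int F\big(x+\chi(x)y\big)\,\varphi(y)\,dy.$$

For $\|y\|\le1$, the Hessian of $x\mapsto q_k(x+\chi(x)y)$ is

$$(I+y\nabla\chi^T)^T(I+y\nabla\chi^T)+\big(y^T\nabla q_k(x+\chi y)\big)\nabla^2\chi\ \succeq\ (0.81-0.25)I\ \succeq\ \tfrac12I.$$

Taking the supremum over $k$ and then integrating, we see that $f-\frac14\|\cdot\|^2$ is convex.

Outside $Z$ we can write $f(x)=\chi(x)^{-4}\int F(y)\,\varphi\big((y-x)/\chi(x)\big)\,dy$, which is smooth. Near $x_k$ we may replace $F$ by $q_k$, so $f$ is smooth there too. Both $\chi$ and $\nabla\chi$ vanish on $Z$. Consequently,

$$f(x_k)=f_k,\qquad\nabla f(x_k)=g_k,\qquad f(x)=F(x)+O(\|x\|^2)\quad(x\to0).$$

By (4.11), $\min f<0=f(0)$.

With $\alpha_k=\tau_k/(-g_k^Td_k)>0$, the sequence satisfies (1.2) and (2.5). It also satisfies $t_k\ge-\sigma$, so it is a run. By (4.4), $\|g_k\|\ge1/\|v\|$ for $k\ge2$, and (4.6) follows. If $t=0$, then $\nabla f(x_{k+1})^Td_k=0$ for every $k$. By uniform convexity, $x_{k+1}$ is then the unique minimizer on its search line. □

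Combining Sections 3 and 4 gives the main result.

**Theorem 4.5.** *Let $0<\delta<\sigma<1$. For an LS-type formula with the Wolfe line search (2.3), the following statements are equivalent.*

(1) *The formula is DY, that is, $\theta(r,c,t)=1/(1+t)$ on $\Omega$.*

(2) *In every dimension, whenever Assumption H holds, every infinite run has a Clarke stationary cluster point.*

(3) *For every uniformly convex $f:R^4\to R$ that is $C^\infty$ outside one point, every infinite run satisfies $f(x_k)\to\min f$.*

*Proof.* Theorem 3.3 shows that (1) implies (2). A function as in (3) satisfies Assumption H, and its only Clarke stationary point is its minimizer. Since the values along a run are monotone, (2) implies (3). If (1) fails, then (3) fails by Lemma 4.1 and Theorem 4.4. □

The uniqueness statement concerns the class of Definition 2.1. It makes no claim about formulas that also use $\|d_{k-1}\|$, such as Wolfe's. The examples with exact steps, however, apply to several methods outside the class. These include the Polak–Ribière–Polyak method (PRP), its nonnegative version PRP$^+$, and (1.4) with $\nu>0$.

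**Corollary 4.6.** *There are a uniformly convex $f:R^4\to R$, of class $C^\infty$ outside the origin, and a starting point with the following property. Under exact line search, the LS, LS1, HS, PRP and PRP$^+$ methods, the hybrid $\max\{0,\min\{\beta_k^{\rm HS},\beta_k^{\rm DY}\}\}$, and the MLS method with any $u\ge1$, $\nu\ge0$ all generate the same sequence. This sequence satisfies the strong Wolfe conditions and (4.6).*

*Proof.* The point $(1,\frac12,0)$ is a defect of the LS formula. Take the run given by Theorem 4.4. Its steps are exact, so the strong Wolfe conditions hold, and

$$g_k^Td_{k-1}=g_k^T(x_k-x_{k-1})=0,\qquad-g_{k-1}^Td_{k-1}=\|g_{k-1}\|^2.$$

By the construction in Lemma 4.3, $g_k^Tg_{k-1}$ is either $0$ or $\frac12\|g_k\|^2$. Each listed formula therefore gives $\beta_k=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2$ at every iteration. □

In particular, the conclusion of [5, Theorem 3.2] for uniformly convex functions can fail when the gradient is missing at one point that no iterate visits. On the same function, every infinite run of the DY method converges to the minimizer, by Theorem 3.2 above.
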